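# Recursive Least Squares with Irrevocable Monotone Weights: A Sharp Log-Log Sample Law under Contaminated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online learner cannot reliably recognize a heterogeneous response while its own prediction is inaccurate. We determine the cost of this coupling for recursive least squares with irrevocable monotone weights, where each response receives on arrival a weight that is nonincreasing in the size of its innovation. The posterior-weighted learner of Zhang et al. is such a rule. Our model is linear, with a unit-norm parameter, $n$ outputs, and $D$ i.i.d. Gaussian or uniform-phase Fourier features. The noise covariance is $I$ with probability $p$ and $I/\kappa$ otherwise. Let $\min\{\kappa,D\}\to\infty$ with $n,p$ fixed, and let $\kappa$ and the weights be at most $\exp\exp(D^{1/4})$. Then
$$
(1+o(1))\,\frac{D\,\log\log\min\{\kappa,D\}}{(1-p)\log(1+n/2)}
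$$
samples are necessary and sufficient for such a learner to reach mean squared prediction error $O(1/\kappa)$. The lower bound holds even if the weighting rule knows the true parameter. The upper bound changes only the weights of the original learner. The original weights need $\Omega(D\log\kappa)$ samples, whereas batch estimation needs $O(D)$.

## I. Introduction

Guarantees for robust recursive learners usually concern a single update or the long-run limit. They say little about the initial period, in which the learner does not yet know which responses to trust. A large innovation may come from a disturbance or from an inaccurate model, and the weight chosen at that moment stays in the estimate. This leads to the question studied here: *How quickly can reference dynamics be learned if every response must be weighted once, on arrival, by its innovation?*

Zhang et al. [1] identify this coupling as the main difficulty in learning the closed-loop dynamics of a frozen locomotion policy. They describe reference and nonreference responses by two Gaussians with a common mean and covariance ratio $\kappa$. Their learner is recursive least squares (RLS) on random Fourier features (RFFs), weighted by the posterior probability of the reference component. Their Lemma 1 shows that this probability is uninformative while epistemic uncertainty dominates. Their Theorem 1 gives error $O(\sqrt{\log N/N})$ after $N$ samples, with constants that depend on assumed bounds along the trajectory. It leaves open how long the learner takes to reach the reference noise level, and how much other weights could help.

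We settle the second question to leading order, and bound the first from below, for an exactly specified model with independent isotropic features. The mechanism is as follows. At prediction error $\epsilon$, a fraction of order $\epsilon^n$ of the nonreference responses lies closer to the prediction than the true mean does. Each carries noise of order $\epsilon$, so the accepted data have root-mean-square noise of order $\epsilon^{1+n/2}$. This noise remains in the estimate until about $D$ new reference responses outweigh it, which takes $D/(1-p)$ samples.

Under the model of Section III, the contributions are the following.

1. A lower bound is proved for every monotone weighting rule with weights at most $\exp\exp(D^{1/4})$. Its main ingredient is that RLS with causal weights inherits the noise of its most heavily weighted samples.
2. A staged gating rule is shown to match this bound, including the leading constant, when $\kappa\le\exp\exp(D^{1/4})$. The optimal error decays doubly exponentially in $N/D$ during the transient.
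3. The posterior weights of [1] are shown to need $\Omega(D\log\kappa)$ samples. For Gaussian features, fixed $D\ge n$, and $\kappa\to\infty$, they stall for $\exp(\kappa^{1/2-o(1)})$ samples, with a probability that is close to one for large $D$.

## II. Related Work

### A. Online Robust Estimation

Innovation-dependent weights appear in recursive M-estimation [2] and in the weighted observation likelihood filter [3]. The guarantee in [3], like Lemma 2 of [1], bounds the influence of one observation. Averaged stochastic gradient descent on the absolute loss has squared error $\tilde O(1/N)$ under oblivious outliers [4]. Quantile Kaczmarz methods converge linearly on sparsely corrupted systems [5], and general weighted variants are studied in [6]. We know of no earlier result that determines the best transient over all monotone weighting rules.

Known streaming lower bounds for accurate regression restrict memory. Sharan, Sidford, and Valiant [7] prove that $\Omega(D\log\log(1/\epsilon))$ samples are needed for very small error $\epsilon$ with $D^2/4$ bits. A recent preprint [8] obtains $\Omega(D\log(1/\epsilon))$ with $o(D^2)$ bits. Neither applies to RLS, which stores a full real covariance matrix.

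### B. Batch Robust Regression

With Gaussian features and a constant fraction of inliers, Huber regression reaches the inlier noise level from $O(D)$ samples [9], [10]. Iteratively reweighted least squares can converge superlinearly [11], [12], and stagewise schedules make it globally convergent [13]. Our upper bound borrows the idea of tightening the weights in stages. Those methods reweight the same data repeatedly, whereas our learner weights each response once.

## III. Problem Statement

Consider the responses
$$
d_k=W^{\star\top}x_k+z_k\in\mathbb R^n,\qquad k=0,1,\dots,
$$
where $W^\star\in\mathbb R^{D\times n}$ is unknown and $\|W^\star\|_F=1$.

**Assumption 1** (Features and Responses). *All $x_k$ and $z_k$ are independent. The entries of the $x_k$ are i.i.d. and distributed either as $\mathcal N(0,1)$ or as $\sqrt2\cos U$, with $U$ uniform on $[0,2\pi]$. With probability $1-p$, response $k$ is a reference response and $z_k\sim\mathcal N(0,I_n/\kappa)$. Otherwise $z_k\sim\mathcal N(0,I_n)$. Here $0<p<1$ and $\kappa\ge2$.*

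This is the model of [1] with $\Sigma_0=I_n/\kappa$, feature vector $x_k/\sqrt D$, and weight matrix $\sqrt D\,W^\star$. The cosine case is an exact RFF model. It arises when the frequency matrix $\Omega$ has full row rank and the input is $\Omega^\dagger$ times a uniform point of $[0,2\pi]^D$.

With $w_k=\kappa\gamma_k$, the recursion and initialization of [1] become
$$
\begin{gathered}
W_0=0,\qquad V_0=DI_D,\qquad e_k=d_k-W_k^\top x_k,\\
V_{k+1}=V_k+w_kx_kx_k^\top,\qquad W_{k+1}=W_k+w_kV_{k+1}^{-1}x_ke_k^\top .
\end{gathered}\tag{1}
$$
The *posterior-weighted learner* sets $A_k=x_k^\top V_k^{-1}x_k$ and chooses $\gamma_k$ by
$$
\frac{1-\gamma_k}{\gamma_k}=\frac{p}{1-p}\left(\frac{A_k+1/\kappa}{A_k+1}\right)^{n/2}
\exp\left[\frac{|e_k|^2}{2}\left(\frac1{A_k+1/\kappa}-\frac1{A_k+1}\right)\right].\tag{2}
$$

Write $\Delta_k=W_k-W^\star$ and $h_k=\Delta_k^\top x_k$, so that $e_k=z_k-h_k$. For any weights, (1) gives
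$$
V_k\Delta_k=D\Delta_0+\sum_{i<k}w_ix_iz_i^\top .\tag{3}
$$
Accuracy is measured by $\mathcal E_k=\|\Delta_k\|_F$, the root-mean-square prediction error at a fresh input. Lower bounds on $\mathcal E_k$ also apply to the uniform error over the support of the inputs.

**Definition 1** (Monotone Learner). *A monotone learner runs (1) with $w_k=f_k(|e_k|)$, where $f_k:[0,\infty)\to[0,\infty)$ is nonincreasing. The function $f_k$ may depend measurably on $x_k$, on all earlier samples and their component labels, on independent randomness, and on $W^\star$ itself.*

Definition 1 includes (2), Huber and correntropy weights, and hard gates, with arbitrary adaptive tuning. It also includes forgetting factors, which amount to geometrically increasing weights.

**Problem 1** (Sample Cost of Reference Accuracy). *Find the number of samples that the best monotone learner needs to reach $\mathcal E_k^2=O(1/\kappa)$ with probability tending to one.*

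Throughout, $n$ and $p$ are fixed, and
$$
m=\min\{\kappa,D\},\qquad \ell=\log\log m,\qquad
N^\star=\frac{D\,\ell}{(1-p)\log(1+n/2)} .
$$
Unless stated otherwise, limits are taken as $m\to\infty$. The positive constants $c,C$ may change between occurrences. They depend only on $n$, $p$, and the parameters declared fixed.

## IV. Method

### A. Noise Inheritance under Causal Weights

A lower bound must exclude the possibility that well-chosen weights make the noise terms in (3) cancel.

**Lemma 1** (Limited Cancellation in Causal Sums). *There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let $(\mathcal G_i)$ be a filtration, and let $y_1,\dots,y_M$ be copies of $x_0$, with $y_i$ measurable for $\mathcal G_i$ and independent of $\mathcal G_{i-1}$. Let $S_0$ be $\mathcal G_0$-measurable and*
$$S_i=S_{i-1}+v_i\Pi_iy_i .$$
*Here $v_i$ is a $\mathcal G_i$-measurable scalar, and $\Pi_i$ is a $\mathcal G_{i-1}$-measurable orthogonal projection of rank at least $q\ge2$ with $\Pi_iS_{i-1}=S_{i-1}$. For each $t>0$, with probability at least $1-2^Me^{-c_0qt}$,*
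$$
|S_j|^2\ge e^{-t}\Big(|S_0|^2+c_1q\sum_{i\le j}v_i^2\Big)\qquad\text{for all }j\le M .
$$

**Lemma 2** (Noise Inheritance). *Fix $\delta\in(0,1)$. Let $D$ be sufficiently large, let $L\ge1$ be an integer, and put $N=LD$. Under Assumption 1, let each $w_i\ge0$ be any function of the samples up to and including $i$ and of independent randomness. With probability at least $1-Ce^{-cN}$,*
$$
\frac1{\lambda^2}+\frac1D\sum_{i<k}\min\{1,w_i/\lambda\}^2|z_i|^2\le e^{CL}\mathcal E_k^2\tag{4}
$$
*for all $k\le N$ and all $\lambda\ge1$ such that at most $(1-\delta)D$ of $w_0,\dots,w_{k-1}$ exceed $\lambda$.*

Lemma 2 shows that, up to a factor $e^{O(N/D)}$, the error is at least the noise of the $(1-\delta)D$ heaviest samples. The weights may span arbitrarily many scales.

### B. Lower Bound for Monotone Weights

**Lemma 3** (Leakage of Nonreference Responses). *Let $0<s\le1$, $|h|\ge2s$, and $\lambda\ge0$, and let $f$ be nonincreasing with $f(|h|-s)>\lambda$. If $z$ has the noise law of Assumption 1, then*
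$$
\Pr\big(|z|\ge s,\ f(|z-h|)>\lambda\big)\ge cs^n .
$$

The hypothesis on $f$ holds whenever some noise value $|z|\le s$ would receive a weight above $\lambda$. A rule that admits accurate responses therefore admits inaccurate ones at the same weight level.

**Theorem 1** (Lower Bound on the Learning Curve). *Fix $0<a<a'<1$. Under Assumption 1, every monotone learner with weights at most $\exp\exp(D^{1/4})$ satisfies*
$$
\min_{k\le aN^\star}\mathcal E_k\ \ge\ \exp\big(-(\log m)^{a'}\big)
$$
*with probability $1-o(1)$, uniformly over the learner and $W^\star$.*

Theorem 1 shows that the error is at least $m^{-o(1)}$ after any fixed fraction $a<1$ of $N^\star$ samples. This is far above the reference level $\kappa^{-1/2}$.

### C. Staged Gating

The bound is attained by a gate that narrows while its weight grows. Fix $\alpha\in(0,1/20]$ and set
$$
b=(1-2\alpha)(1+n/2),\qquad \bar\epsilon=\max\{\kappa^{-0.45},D^{-2}\},\qquad Q=\lceil\ell^{3/4}\rceil .
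$$
Let $J$ be the least nonnegative integer with $\bar\epsilon^{\,b^{-J}}\ge\ell^{-1/4}$. Put $\epsilon_{J+1}=\kappa^{-1/2}$ and $\omega_{-1}=Q$, and for $0\le j\le J$ define
$$
\epsilon_j=\bar\epsilon^{\,b^{j-J}},\qquad g_j=\epsilon_j^{1-\alpha},\qquad
\Lambda_j=g_j/\epsilon_{j+1},\qquad \omega_j=\Lambda_j\omega_{j-1}.
$$

> **Algorithm 1** Staged Gating
>
> 1. Run (1) with $w_k=1$ for $QD$ samples.
> 2. For $j=0,\dots,J$, run (1) for $\tau=\lceil(1+3\alpha)D/(1-p)\rceil$ further samples with $w_k=\omega_j\mathbf 1\{|e_k|\le g_j\}$.
> 3. Set all later weights to zero.

Algorithm 1 uses only $n,p,\kappa,D$, and the innovations. It stores no samples and never resets $V_k$.

**Theorem 2** (Matching Upper Bound). *Fix $\delta>0$ and $a\in(0,1)$. Under Assumption 1, for a sufficiently small $\alpha=\alpha(\delta,n)$, Algorithm 1 satisfies, with probability $1-o(1)$,*
$$
\begin{aligned}
\mathcal E_k&\le\exp\big(-(\log m)^a\big)&&\text{for all }k\ge(1+\delta)aN^\star,\\
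\mathcal E_k^2&\le C/\kappa&&\text{for all }k\ge(1+\delta)N^\star .
\end{aligned}
$$
*For large $m$, its weights satisfy $\gamma_k=w_k/\kappa\in[0,1]$.*

When $\kappa\le\exp\exp(D^{1/4})$, Algorithm 1 belongs to the class in Theorem 1. Within that class, the answer to Problem 1 is therefore $N^\star$, up to a factor arbitrarily close to one. The best error after $aN^\star$ samples, for $0<a<1$, is $\exp(-(\log m)^{a+o(1)})$. For the six residual coordinates of [1], $N^\star=D\log_4(\log m)/(1-p)$.

## V. Comparison with Other Learners

### A. Posterior Weights

**Proposition 1** (Slow Transient of the Posterior Weights). *Under Assumption 1, the learner (1)–(2) has the following properties.*

*(i) With probability $1-o(1)$, $\mathcal E_k\ge e^{-C(1+k/D)}$ for all $k$. Reference accuracy thus requires $\Omega(D\log\kappa)$ samples.*

*(ii) Let the features be Gaussian, and fix $D\ge n$, $W^\star$, and $0<a<1/2$. Then*
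$$
\lim_{\epsilon\downarrow0}\ \liminf_{\kappa\to\infty}\
\Pr\big(\mathcal E_k\ge\epsilon\ \text{ for all }D\le k\le e^{\kappa^a}\big)\ \ge\ \Pr\big(\mathrm{Bin}(D,p)\ge n\big).
$$

Proposition 1 holds although (2) uses the correct $p$ and $\kappa$. Early nonreference responses enter with precision of order $\kappa$, so the covariance contracts around a wrong estimate. By (ii), the constant in any high-confidence bound of the form $O(\sqrt{\log N/N})$ for this learner must be at least $\exp(\kappa^{1/2-o(1)})$ in this example.

### B. Batch Estimation

Results of the next kind are known [9], [10]. A short proof is included to cover both feature laws.

**Proposition 2** (Batch Benchmark). *Under Assumption 1, let $N=\lceil CD\rceil$ with $C$ sufficiently large. Let $\widehat W$ maximize the number of $i<N$ with $|d_i-\widehat W^\top x_i|\le2\sqrt{n/\kappa}$. Then $\|\widehat W-W^\star\|_F^2=O(1/\kappa)$ with probability $1-o(1)$.*

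Proposition 2 shows that the factor $\log\log m$ is a cost of the learner's structure, since $O(D)$ samples already contain enough information.

## VI. Conclusion

For independent isotropic features and contaminated Gaussian noise, this paper determined the leading-order sample cost of RLS with irrevocable monotone weights, under a doubly exponential cap on $\kappa$ and the weights. Changing only the weights of [1] reduces the cost from $\Omega(D\log\kappa)$ to order $D\log\log\min\{\kappa,D\}$. No rule in this class improves the leading constant.

The results are asymptotic and make no numerical claim for a small feature count such as $D=64$. They do not cover features generated in closed loop, matrix-valued weights, or learners that revise earlier weights.

## Appendix

Three facts about the features are used.

**(F1)** Both feature laws satisfy $\mathbb Ee^{\langle u,x\rangle}\le e^{|u|^2/2}$. Hence $\mathbb Ee^{\langle u,x\rangle^2/4}\le\sqrt2$ for unit $u$.

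**(F2)** There is $C_0\ge1$ such that, for every orthogonal projection $\Pi$ of rank $q$, every $y$, and every $t>0$,
$$\Pr(|\Pi x-y|\le t\sqrt q)\le(C_0t)^{q/2}.$$
Indeed, [14, Corollary 1.4] bounds this probability by $(C\pi)^q$ whenever the coordinates are independent and each lies in any interval of length $2t$ with probability at most $\pi$. Both laws allow $\pi=C\sqrt t$.

**(F3)** An $M\times M'$ matrix $X$ with such entries and $M\ge M'$ satisfies $\|X\|\le C\sqrt M$ with probability at least $1-e^{-cM}$. Also,
$$\Pr\big(s_{\min}(X)\le t(\sqrt M-\sqrt{M'-1})\big)\le(Ct)^{M-M'+1}+e^{-cM}.$$
See [15, Proposition 2.3 and Theorem 1.1].

We also use the standard coupling for adapted events. If each has conditional probability at least (at most) $\pi$, their count dominates (is dominated by) a binomial variable with parameter $\pi$.

### Proof of Lemma 1

Choose a $\mathcal G_{i-1}$-measurable unit vector $u$ in the range of $\Pi_i$ with $S_{i-1}=|S_{i-1}|u$. Put $\xi=\langle u,y_i\rangle$ and $\rho=|(\Pi_i-uu^\top)y_i|$. The Cauchy–Schwarz inequality gives
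$$
|S_{i-1}|^2\le\big[(|S_{i-1}|+v_i\xi)^2+v_i^2\rho^2/2\big]\,(1+2\xi^2/\rho^2).
$$
Therefore
$$
|S_i|^2=(|S_{i-1}|+v_i\xi)^2+v_i^2\rho^2\ \ge\ \frac{|S_{i-1}|^2}{1+2\xi^2/\rho^2}+\frac{v_i^2\rho^2}2 .
$$
Let $t_0=1/(\sqrt2C_0)$, $c_0=t_0^2/16$, and $c_1=t_0^2/2$, and define
$$
Y=\max\{1,t_0^2q/\rho^2\},\qquad R_i=\big(1+2\xi^2/(t_0^2q)\big)Y\ge1 .
$$
Since $\rho^2\ge t_0^2q/Y$, we obtain
$$
|S_i|^2\ge\big(|S_{i-1}|^2+c_1qv_i^2\big)/R_i.\tag{5}
$$

Apply (F2) to a rank $q-1$ subprojection of $\Pi_i-uu^\top$. For $y\ge1$, this gives $\Pr(Y>y\mid\mathcal G_{i-1})\le y^{-(q-1)/4}\le y^{-q/8}$. Hence $\mathbb E[Y^{q/16}\mid\mathcal G_{i-1}]\le2$.

As $c_0\le1/32$, we have $R_i^{c_0q}\le e^{\xi^2/8}Y^{q/32}$. By Cauchy–Schwarz and (F1), $\mathbb E[R_i^{c_0q}\mid\mathcal G_{i-1}]\le2$. Markov's inequality yields $\Pr(\prod_{i\le M}R_i>e^t)\le2^Me^{-c_0qt}$. Iterating (5) completes the proof. ∎

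### Proof of Lemma 2

It suffices to treat each output coordinate and add the inequalities, since $\|\Delta_0\|_F=1$. In this proof, $\Delta_k\in\mathbb R^D$ is one column and $z_i$ is the corresponding scalar.

Let $X$ have rows $x_0^\top,\dots,x_{N-1}^\top$, and let $q=\lceil\delta D\rceil$. For $H\subseteq\{0,\dots,N-1\}$ with $|H|\le(1-\delta)D$, let $\Pi_H$ project onto the orthogonal complement of $\{x_i:i\in H\}$. Its rank is at least $q$.

First, we show that for $t=C_1L$ with $C_1$ large, the following event has probability at least $1-Ce^{-cN}$. We have $\|X\|\le C\sqrt N$, and for all such $H$, all $k\le N$, and all $v\in\mathbb R^H$,
$$
|\Pi_H\Delta_0|^2\ge e^{-t}|\Delta_0|^2,\tag{6}
$$
$$
\Big|\Pi_H\Big(D\Delta_0+\sum_{i<k,\,i\notin H}w_iz_ix_i\Big)\Big|^2
\ge e^{-t}\Big(D^2|\Pi_H\Delta_0|^2+c_1q\sum_{i<k,\,i\notin H}w_i^2z_i^2\Big),\tag{7}
$$
$$
\Big|\sum_{i\in H}v_ix_i\Big|^2\ge ce^{-t}D|v|^2.\tag{8}
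$$

The norm bound is (F3). Now fix a deterministic set $H$.

For (6), project $\Delta_0$ off the vectors $x_i$, $i\in H$, by Gram–Schmidt. Each step has the form in Lemma 1, with the projection onto the complement of the preceding vectors.

For (7), put $\{x_i:i\in H\}$ and the learner's randomness into $\mathcal G_0$, and reveal the remaining data in time order. Each $x_i$ with $i\notin H$ is independent of what precedes it, and $w_iz_i$ is known once sample $i$ is revealed. Lemma 1 applies with the constant projection $\Pi_H$.

For (8), fix $B\subseteq H$ with $|B|\le c_0q$. Apply Lemma 1 to $\{x_i:i\in B\}$ with $S_0=0$ and projection $\Pi_{H\setminus B}$. Do this for each coefficient vector in a net of the unit sphere of $\mathbb R^B$ with mesh $\sqrt{c_1q}\,e^{-t/2}/(2C\sqrt N)$. The net can be chosen with at most $e^{CN+c_0qt/2}$ points. Together with $\|X\|\le C\sqrt N$, this gives, for all $v\in\mathbb R^H$,
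$$
\Big|\sum_{i\in H}v_ix_i\Big|\ge\Big|\Pi_{H\setminus B}\sum_{i\in B}v_ix_i\Big|\ge\tfrac12\sqrt{c_1q}\,e^{-t/2}|v_B| .
$$
Partitioning $H$ into at most $C$ such blocks proves (8).

There are at most $3^N$ pairs $(H,B)$. The applications of Lemma 1 thus fail with total probability at most $e^{CN-c_0qt/2}$, which is at most $e^{-N}$ for large $C_1$.

Next, work on this event and take $H=\{i<k:w_i>\lambda\}$. Let $I=\{0,\dots,k-1\}\setminus H$ and $u_i=w_i/\lambda$. Dividing (3) by $\lambda$ and projecting gives
$$
\Pi_H\Big(\frac D\lambda\Delta_k+\sum_{i\in I}u_ix_ix_i^\top\Delta_k\Big)
=\Pi_H\Big(\frac D\lambda\Delta_0+\sum_{i\in I}u_iz_ix_i\Big).
$$
Since $\lambda\ge1$ and $u_i\le1$ on $I$, the left side has norm at most $CN|\Delta_k|$. By (6) and (7),
$$
\frac{|\Delta_0|^2}{\lambda^2}+\frac1D\sum_{i\in I}u_i^2z_i^2\le e^{CL}|\Delta_k|^2.\tag{9}
$$

Finally, put $r_i=z_i-x_i^\top\Delta_k$. Equation (3) also gives
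$$
\sum_{i\in H}u_ir_ix_i=\frac D\lambda(\Delta_k-\Delta_0)-\sum_{i\in I}u_ir_ix_i .
$$
By (9) and the bound on $\|X\|$, the right side has norm at most $e^{CL}D|\Delta_k|$. As $u_i>1$ on $H$, (8) implies $\sum_{H}r_i^2\le e^{CL}D|\Delta_k|^2$. Consequently,
$$
\sum_{i\in H}z_i^2\le2\sum_{i\in H}r_i^2+2\|X\|^2|\Delta_k|^2\le e^{CL}D|\Delta_k|^2 .
$$
Combining this with (9) proves (4). ∎

### Proof of Lemma 3

Every $z$ in the ball of radius $s$ centered at $2sh/|h|$ satisfies $s\le|z|\le3$ and $|z-h|\le|h|-s$. Monotonicity gives $f(|z-h|)>\lambda$ on this ball. The noise density there is at least $p(2\pi)^{-n/2}e^{-9/2}$. ∎

### Proof of Theorem 1

Choose $\delta\in(0,1/4)$ with $a/(1-4\delta)<a'$, and set
$$
\tau'=\Big\lfloor\frac{(1-4\delta)D}{1-p}\Big\rfloor,\qquad J'=\lceil aN^\star/\tau'\rceil,\qquad L=\lceil J'\tau'/D\rceil=\Theta(\ell).
$$
For a constant $C_2$ chosen below, define
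$$
\beta_0=1,\qquad \beta_{j+1}=e^{-C_2L}\beta_j^{1+n/2},\qquad s_j=e^{-L}\beta_j .
$$
For large $m$,
$$
\log(1/\beta_{J'})\le2C_2L(1+n/2)^{J'}\le C\ell(\log m)^{a/(1-4\delta)}\le(\log m)^{a'} .
$$
In particular, $s_j^n\ge D^{-1/2}$ for all $j\le J'$. It suffices to prove that
$$
\mathcal E_k\ge\beta_j\qquad\text{for all }k\le j\tau'\text{ and }j\le J'.\tag{10}
$$

First, we define three events for each $j<J'$. Write $s=s_j$ and $T=j\tau'$. Call an index $i$ *accurate* if $|z_i|<s$. Call it *$\lambda$-open* if $|h_i|\ge2s$ and $f_i(|h_i|-s)>\lambda$.

*(E1) At most $(1-3\delta)D$ indices in $[T,T+\tau')$ are accurate.* Each is accurate with probability at most $1-p+Cs^n=1-p+o(1)$. By Hoeffding's inequality, (E1) fails with probability at most $e^{-cD}$.

*(E2) At most $\delta D$ indices $i<T$ have both $\mathcal E_i\ge\beta_j$ and $|h_i|<2s$.* If $\mathcal E_i\ge\beta_j$, some column of $\Delta_i$ has norm at least $\beta_j/\sqrt n$. By (F2) with $q=1$, the conditional probability of $|h_i|<2s$ is then at most $Ce^{-L/2}$. The dominating binomial has mean at most $CLe^{-L/2}D=o(D)$. Thus (E2) fails with probability at most $e^{-cD}$.

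*(E3) For every $\lambda\in\{1,2,4,\dots\}$ up to $\exp\exp(D^{1/4})$ and every $k$, if at least $\delta D/2$ indices $i<k$ are $\lambda$-open, then at least $cs^nD$ inaccurate indices $i<k$ have $w_i>\lambda$.* Openness is determined before $z_i$ is drawn. Consider the first $\lceil\delta D/2\rceil$ open indices, padded with independent trials if there are fewer. By Lemma 3, each is inaccurate with $w_i>\lambda$ with conditional probability at least $cs^n$. Chernoff's bound and a union bound over $\lambda$ give failure probability at most $3e^{D^{1/4}}e^{-c\sqrt D}$.

Since $J'=O(\log\log D)$, these events hold for all $j$, together with the event of Lemma 2, with probability $1-o(1)$.

Next, we prove (10) by induction. It holds for $j=0$ because $\mathcal E_0=1$. Assume it for $j$, and let $k\le T+\tau'$. Let $\lambda$ be the smallest of $1,2,4,\dots$ that is exceeded by at most $(1-\delta)D$ of $w_0,\dots,w_{k-1}$. If $\lambda=1$, then (4) gives $\mathcal E_k^2\ge e^{-CL}$.

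Otherwise, $G=\{i<k:w_i>\lambda/2\}$ has more than $(1-\delta)D$ elements. Remove the accurate indices $i\ge T$, and remove the indices $i<T$ with $|h_i|<2s$. By (E1), (E2), and the induction hypothesis, more than $\delta D$ indices remain.

A remaining accurate index has $|h_i|\ge2s$ and $|e_i|\ge|h_i|-s$, so it is $\lambda/2$-open by monotonicity. Hence $G$ contains at least $\delta D/2$ inaccurate indices or at least $\delta D/2$ open ones. By (E3), it contains at least $cs^nD$ inaccurate indices in either case. Inequality (4) now gives
$$
e^{CL}\mathcal E_k^2\ \ge\ cs^{n+2}/4=ce^{-(n+2)L}\beta_j^{n+2}/4 .
$$
The constants here do not depend on $C_2$. For $C_2$ large enough, both cases yield $\mathcal E_k\ge\beta_{j+1}$. ∎

### Proof of Theorem 2

First, consider the schedule. We have $b\ge1.35$ and $0.45\log m\le\log(1/\bar\epsilon)\le2\log m$. For large $m$, it follows that
$$
\ell^{-1/4}\le\epsilon_0<\ell^{-1/(4b)},\qquad J\le\ell/\log b,\qquad
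\sum_{j\le J}\epsilon_j^\alpha=o(1),\qquad \Lambda_j\ge2 .
$$
The largest weight is
$$
\omega_J=Q\epsilon_0\kappa^{1/2}\prod_{j\le J}\epsilon_j^{-\alpha}
\le Q\kappa^{1/2}\bar\epsilon^{-\alpha b/(b-1)}\le Q\kappa^{0.59}\le\kappa .
$$

Second, there are constants $c_3,C_3,\eta>0$ such that the following hold with probability $1-o(1)$.

- After the first $QD$ samples, $c_3QD\,I\preceq V\preceq C_3QD\,I$.
- The feature matrix of each stage has squared norm at most $C_3D/2$.
- In each stage, the reference samples have Gram matrix at least $c_3D\,I$, even after any $\eta D$ or fewer are deleted.

The first two statements follow from (F3). For the third, a stage has at least $M=\lceil(1+2\alpha)D\rceil$ reference samples, except with probability $e^{-cD}$. Labels are independent of features. By (F3), a fixed subset of the first $M$ with at least $(1+\alpha)D$ elements has Gram matrix at least $c_3D\,I$, except with probability $2e^{-c'D}$. Choose $\eta\le\alpha$ so that $\binom M{\lfloor\eta D\rfloor}\le e^{c'D/2}$, and take a union bound over deletions and stages.

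Third, we bound the gating errors. Put $K=1+\sqrt{(C_3+1)/c_3}$, and consider only the indices $i$ of stage $j$ with $\mathcal E_i\le K\epsilon_j$. Let $R_j$ count the rejected reference samples among them. Let $F_j$ be the sum of $|z_i|^2$ over the accepted samples among them.

Such a reference sample is rejected with conditional probability at most $(n/\kappa+K^2\epsilon_j^2)/g_j^2\le C\epsilon_j^{2\alpha}$. Thus $\Pr(R_j>\eta D)\le C\epsilon_j^{2\alpha}$.

Given $h_i$, a nonreference sample is accepted with probability at most $Cg_j^n$, and then $|z_i|\le g_j+|h_i|$. The expected nonreference part of $F_j$ is therefore at most $CDg_j^{n+2}$. The expected reference part is at most $CD/\kappa$.

For $j<J$, we have $g_j^{n+2}=\epsilon_{j+1}^2\epsilon_j^{\alpha(n+2)}$ and $1/\kappa\le\epsilon_{j+1}^{2.2}$. Both are at most $\epsilon_{j+1}^2\epsilon_j^{3\alpha}$. By Markov's inequality, except with probability $C\epsilon_j^\alpha$,
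$$
F_j\le D\epsilon_{j+1}^2\epsilon_j^{2\alpha}.\tag{11}
$$

For $j=J$, the reference part is at most $2n\tau/\kappa$ with probability $1-o(1)$. If $\bar\epsilon=\kappa^{-0.45}$, the nonreference part has expectation at most $CD\kappa^{-1.28}$. If $\bar\epsilon=D^{-2}$, it is nonzero with probability at most $CDg_J^n\le CD^{-0.9}$. So, with probability $1-o(1)$,
$$
F_J\le CD/\kappa.\tag{12}
$$

All these bounds, including $R_j\le\eta D$, hold together with probability $1-o(1)$. They imply
$$
\Lambda_jF_j\le D\epsilon_j^2\qquad(0\le j\le J).\tag{13}
$$
For $j=J$, this uses $g_J\kappa^{-1/2}\le\bar\epsilon^{\,2.06}$.

Next, we show by induction that stage $j$ starts with
$$
c_3\omega_{j-1}D\,I\preceq V\preceq C_3\omega_{j-1}D\,I,\qquad \|\Delta\|_F\le\epsilon_j.\tag{14}
$$
For $j=0$, we have $\mathbb E\|\sum_{i<QD}x_iz_i^\top\|_F^2\le nQD^2$. By (3), the error is $O(Q^{-1/2})$ in probability. It is therefore at most $\ell^{-1/4}\le\epsilon_0$ with probability $1-o(1)$.

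Assume (14), with $V$ and $\Delta$ the values at the start of stage $j$. During this stage, $\Delta_k$ minimizes
$$
Z\mapsto\|V^{1/2}(Z-\Delta)\|_F^2+\omega_j\sum|z_i-Z^\top x_i|^2,
$$
where the sum runs over the samples accepted so far in the stage. Comparison with $Z=0$ gives
$$
c_3\|\Delta_k-\Delta\|_F^2\le C_3\epsilon_j^2+\frac{\Lambda_j}D\sum|z_i|^2 .
$$
If all earlier errors in the stage are at most $K\epsilon_j$, the last sum is at most $F_j$. Then (13) gives $\mathcal E_k\le K\epsilon_j$. By induction on $k$, this bound holds throughout the stage.

It follows that at most $\eta D$ reference samples are rejected. As $\Lambda_j\ge2$, the matrix $V'$ at the end of the stage lies between $c_3\omega_jD\,I$ and $C_3\omega_jD\,I$. The final error satisfies $V'\Delta'=V\Delta+\omega_j\sum x_iz_i^\top$, so
$$
\|\Delta'\|_F\le C\epsilon_j/\Lambda_j+C\sqrt{F_j/D}=C\epsilon_{j+1}\epsilon_j^\alpha+C\sqrt{F_j/D}.
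$$
For $j<J$, this is at most $\epsilon_{j+1}$ by (11), which proves (14) for the next stage. For $j=J$, it is at most $C\kappa^{-1/2}$ by (12).

Finally, choose $\alpha$ so that $(1+3\alpha)/\log b<(1+\delta)/\log(1+n/2)$. For large $m$, the total length $QD+(J+1)\tau$ is then at most $(1+\delta)N^\star$.

Likewise, by time $(1+\delta)aN^\star$ the algorithm has finished or has reached stage $j=\lceil a\ell/\log b\rceil$. From then on, the error is at most
$$
\max\big\{K\epsilon_0^{(\log m)^a},\,C\kappa^{-1/2}\big\}\le\exp\big(-(\log m)^a\big).\qquad∎
$$

### Proof of Proposition 1

Let $X_i$ and $Z_i$ have the first $i$ features and noise vectors as rows. Equations (1) and (2) give
$$
\begin{gathered}
W_i=X_i^\top\big(X_iX_i^\top+D\operatorname{diag}(w_0,\dots,w_{i-1})^{-1}\big)^{-1}(X_iW^\star+Z_i),\\
A_i\ge\frac{\operatorname{dist}(x_i,\operatorname{span}\{x_0,\dots,x_{i-1}\})^2}{D},\qquad
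\gamma_i\ge\Big(1+\frac p{1-p}e^{|e_i|^2/(2A_i)}\Big)^{-1}.
\end{gathered}\tag{15}
$$

*Part (i).* Let $k_0=\lfloor D/2\rfloor$. With probability $1-o(1)$, $\|Z_{k_0}\|_F\le C\sqrt D$, and by (F3) the singular values of $X_{k_0}$ lie in $[c\sqrt D,C\sqrt D]$. Then (15) gives $\mathcal E_i\le C$ and $A_i\ge c$ for all $i<k_0$.

Given a past with $\mathcal E_i\le C$, the event $\{|h_i|\le2C,\ 1\le|z_i|\le2\}$ has probability at least $c$. With probability $1-o(1)$, it therefore occurs at least $cD$ times before $k_0$. At those times $\gamma_i\ge c$ by (15), so $\sum_{i<k_0}\gamma_i^2|z_i|^2\ge cD$.

Apply Lemma 2 with $\delta=1/2$ and a union bound over all $L\ge1$. For $k\le k_0$, use $\lambda=1$ and $L=1$. For $k>k_0$, use $L=\lceil k/D\rceil$ and $\lambda=\kappa$, which no weight exceeds. In both cases, (4) gives the claim.

*Part (ii).* Couple all values of $\kappa$ through the same features, labels, and standardized noise. Almost surely, $X_D$ is invertible. By (15), $\gamma_0,\dots,\gamma_{D-1}$ are bounded below by a positive random variable $\underline\gamma$ that does not depend on $\kappa$. Hence $V_D\succeq\kappa\underline\gamma X_D^\top X_D$, and (3) gives
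$$
\Delta_D-X_D^{-1}Z_D=DV_D^{-1}(\Delta_0-X_D^{-1}Z_D)\to0 .
$$
If at least $n$ of the first $D$ responses are nonreference, the limit of $Z_D$ almost surely has rank $n$.

Consider the event that $V_D\succeq\epsilon\kappa I$ and all $n$ singular values of $\Delta_D$ lie in $[2\epsilon,1/\epsilon]$. In the iterated limit of the statement, its probability is at least $\Pr(\mathrm{Bin}(D,p)\ge n)$. Condition on any history in this event. Constants may now depend on $D$ and $\epsilon$.

Let $T$ be the first $k\ge D$ with $\|\Delta_k-\Delta_D\|_F>\epsilon$, and put $r=\sqrt{\log\kappa/\kappa}$. For $D\le k<T$, the singular values of $\Delta_k$ lie in $[\epsilon,2/\epsilon]$, and $\bar A:=\kappa A_k\le|x_k|^2/\epsilon$. From (2),
$$
c\kappa^{-n/2}e^{\kappa|e_k|^2/(4(1+\bar A)^2)}\le\frac{1-\gamma_k}{\gamma_k}
\le C\Big(\frac{1+\bar A}\kappa\Big)^{n/2}e^{\kappa|e_k|^2/2}.\tag{16}
$$

The left inequality gives $\gamma_k\le\kappa^{-n-1}$ unless $|e_k|\le Cr(1+|x_k|^2)$. For fixed $z_k$, the points $x_k$ that satisfy the latter condition and $j\le|x_k|<j+1$ have volume at most $Cr^n(j+1)^{D+n}$. Their Gaussian density is at most $e^{-j^2/2}$. Summing over $j\ge0$ yields
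$$
\mathbb E\big[\gamma_k|x_k||e_k|\ \big|\ \text{past}\big]\le Cr^{n+1}\qquad(D\le k<T).\tag{17}
$$

For large $\kappa$, the right inequality in (16) gives $\gamma_k\ge1/2$ when $|x_k|\le2$ and $|e_k|\le r/2$. Let $\nu_j(k)$ count the times $i\in[D,k)$ at which $|e_i|\le r/2$ and $x_i$ is within $1/(2\sqrt D)$ of the $j$th coordinate vector. Before $T$, nonreference responses give each such event conditional probability at least $cr^n$.

A group containing one such feature for each $j$ has Gram matrix at least $I/4$. Therefore $V_k\succeq\kappa(\epsilon+\min_j\nu_j(k)/8)I$ for $D\le k<T$. Since $\mathbb E[1/(1+\mathrm{Bin}(M,\pi))]\le1/((M+1)\pi)$, we obtain
$$
\mathbb E\big[\mathbf 1\{k<T\}\,\kappa\|V_k^{-1}\|\big]\le\frac C{(k-D+1)r^n}.\tag{18}
$$

By (1), $\|\Delta_{k+1}-\Delta_k\|_F\le\kappa\|V_k^{-1}\|\gamma_k|x_k||e_k|$. Thus (17) and (18) bound the expected path length from time $D$ to time $\min\{T,N\}$ by $Cr(1+\log N)$. Markov's inequality gives $\Pr(T\le N)\le Cr(1+\log N)$. This tends to zero for $N=\lfloor e^{\kappa^a}\rfloor$. ∎

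### Proof of Proposition 2

By Markov's inequality, $W^\star$ fits a sample with probability at least $3(1-p)/4$. Suppose that $\|W-W^\star\|_F\ge K\kappa^{-1/2}$. Then some column of $W-W^\star$ has norm at least $K/\sqrt{n\kappa}$. By (F2), $W$ fits that output coordinate with probability at most $(2C_0n/K)^{1/2}$, which is at most $(1-p)/4$ for a large constant $K$.

The sets describing a fit in one coordinate are slabs in $\mathbb R^{D+1}$, a class of VC dimension $O(D)$. For $N=\lceil CD\rceil$ with $C$ large, their empirical frequencies are uniformly within $(1-p)/8$ of their probabilities, with probability $1-o(1)$. The same holds for the frequency with which $W^\star$ fits. No such $W$ can then be a maximizer. ∎
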